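# How Large Must Queries Be to Learn an Unordered Tree Pattern?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning unordered tree patterns under "into" matching, where an instance may have extra children at every node. The algorithm of Amoth, Cull, and Tadepalli uses this freedom by duplicating leaves, so its queries can be twice as large as the example it starts from. We ask how much of this growth is needed, and show that all of it is. For every $1\le\lambda<2$, learning an $n$-node pattern with queries at most $\lambda$ times as large as the examples takes $2^{\Theta(n)}$ queries. At $\lambda=2$, polynomial time suffices. Allowing forests as hypotheses cannot bring the threshold below $3/2$. If the target is a union of two trees, no polynomial amount of growth is enough. This last result refutes the published claim that into forests are learnable from equivalence and membership queries.

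## 1 INTRODUCTION

A learner that is shown a tree can test it by cutting parts away, by changing labels, or by adding parts. The first two kinds of test never give the teacher more to read than the original example. The third does, and it is natural to ask how much a learner has to add.

We work in the exact learning model of [Angluin, 1988], with equivalence queries (EQ), membership queries (MQ), and subset queries (SQ). For unordered tree patterns, [Amoth, Cull, & Tadepalli, 1999], cited below as ACT, found a striking contrast. Under *onto* matching, which allows no extra children, a single pattern cannot be learned with polynomially many queries. Under *into* matching they gave an algorithm. It separates two variables that have the same value by giving each leaf with that value a new sibling and then pruning. They remark that fewer copies will not always do for their routine, but this leaves room for a more economical method.

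Say that a learner has *stretch* $\lambda$ if its queries are at most $\lambda$ times as large as the examples it has received. When the examples are as small as the target, stretch 1 turns every into match into an onto match, while duplication needs stretch 2. So stretch connects the two halves of ACT by a continuous scale. We determine where on this scale learning becomes possible.

- **Single trees.** The threshold is exactly 2. Any smaller stretch needs $2^{\Omega(n)}$ queries, even for targets with three variables and three levels (Theorem 4). Stretch 2 allows learning in polynomial time (Theorem 7).
- **Forests as hypotheses.** Stretch below $3/2$ is still insufficient (Theorem 9).
- **Forests as targets.** Unions of two trees are not learnable with any stretch (Theorem 10).

The last item contradicts Corollaries 10 and 11 of ACT, whose claim also appears in the journal version [Amoth, Cull, & Tadepalli, 2001]. The cause is that duplicating and pruning need not generalize an example. For the same reason we give a new proof for single trees. The duplication step is due to ACT, while the order of the steps and the measure of progress are new.

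The closest earlier lower bounds are those for onto trees in ACT and for onto forests in the journal version. In both, adding children to a query is useless by definition. The general theory of [Hellerstein et al., 1996] treats all polynomial query sizes alike. Membership queries that must stay near the examples have been studied in the PAC model, with nearness measured by Hamming distance [Awasthi, Feldman, & Kanade, 2013; Bary-Weisberg, Daniely, & Shalev-Shwartz, 2016]. We know of no earlier lower bound on the size of the queries needed to learn into patterns.

## 2 DEFINITIONS

An *instance* is a finite, rooted, unordered tree labeled by constants from an infinite alphabet. A *pattern* may also have variables at its leaves. We write $R(t_1\ldots t_k)$ for a root labeled $R$ with subtrees $t_1,\dots,t_k$, and $|T|$ for the number of nodes of $T$. Let $[m]=\{1,\dots,m\}$.

**Matching:** An *embedding* of a pattern $P$ in an instance $T$ is a one-to-one map of nodes such that

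1. the root goes to the root, and the children of a node go to children of its image;
2. a node with a constant label goes to a node with that label;
3. leaves with the same variable go to nodes with the same label, called the *value* of the variable.

$P$ *matches* $T$ if there is an embedding. This is the into semantics defined in Section 2 of ACT. There a variable may be replaced by any constant tree, but extra children are allowed at every node, so the root of that tree alone serves equally well. Adding nodes to $T$ preserves a match.

$L(P)$ is the set of instances that $P$ matches. A *forest* is a finite set of patterns and represents the union of their sets.

**Queries:** MQ$(T)$ tells whether $T$ is in the target. SQ$(Q)$ tells whether $L(Q)$ is contained in the target; a subset query on a forest counts as one query per tree. EQ$(H)$ returns *true* if $H$ represents the target, and otherwise an instance on which they differ. A hypothesis is one tree or is empty, unless we say that forests are allowed. A learner finishes when an EQ returns *true*.

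Let $n$ be the size of the target, and let $t$ be the maximum of $n$ and the sizes of the counterexamples received so far. A learner has **stretch** $\lambda$ if every tree it gives to MQ or SQ has at most $\lambda t$ nodes.

The *generic instance* $Q^*$ of a pattern $Q$ replaces its variables by distinct constants that occur in none of the patterns under discussion. The following is essentially Lemma 9 of ACT.

**Lemma 1** *If $P$ matches $Q^*$, then $L(Q)\subseteq L(P)$. Hence $L(Q)$ is contained in a forest exactly when $Q^*$ is in that forest.*

**Proof:** Compose an embedding of $P$ in $Q^*$ with an embedding of $Q$ in any instance $T$. Constant nodes of $P$ go to constant nodes of $Q$, and nodes with equal labels in $Q^*$ go to nodes with equal labels in $T$. So the composition is an embedding. □

All our lower bounds use one adversary, a variant of the argument of [Angluin, 1988] that ACT also use. Fix a finite family of targets. A *core* for the family is a list of patterns $K_1,\dots,K_N$ such that every target contains $K=\bigcup_i L(K_i)$, and $K_i$ does not match $K_j^*$ for $i\ne j$.

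**Lemma 2** *Given a core, there is an adversary with the following properties against learners whose hypotheses have fewer than $N$ trees.*

1. *It never answers an EQ with* true, *and its counterexamples have at most $\max_i|K_i|$ nodes.*
2. *With each query it associates at most one instance outside $K$, the* probe. *Its answer is correct for every target that does not contain the probe.*
3. *A probe is no larger than its query, and the probe of an EQ is the counterexample returned.*

**Proof:** Answer MQ$(T)$ with yes if $T\in K$. Otherwise answer no, with probe $T$. Treat SQ$(Q)$ as MQ$(Q^*)$.

For EQ$(H)$, return some $K_i^*$ that $H$ misses, if there is one. This needs no probe. Otherwise some tree $Q$ of $H$ matches two instances $K_i^*$ and $K_j^*$, and so $|Q|\le|K_i|$. No $K_l$ matches $Q^*$, since by Lemma 1 it would then match both $K_i^*$ and $K_j^*$. Return $Q^*$ as a negative counterexample and take it as the probe. □

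Now draw the target at random, and let the teacher follow this adversary for as long as its answers are correct. For a deterministic learner the sequence of probes does not depend on the target. Therefore

$$\Pr[\text{the learner finishes within } q \text{ queries}]\ \le\ \sum_T \Pr[T \text{ is in the target}],\tag{1}$$

where $T$ ranges over the probes of the first $q$ queries. Averaging over coin tosses extends the resulting bounds to randomized learners.

To *tag* a variable $x$ in a pattern is to give the root one more child, which has a label of its own and the single leaf $x$ below it. Tags will keep the patterns of a core from matching one another's generic instances.

## 3 NEGATIVE RESULT FOR STRETCH BELOW TWO

We need many targets that agree when certain variables are merged, and whose unmerged instances are expensive to pack into one tree.

The two-level matrix patterns of ACT have the first property but not the second. Each of their subtrees has $c$ leaves, divided among three variables. Rounding each count up to a multiple of $\lceil\delta c\rceil$ leaves a bounded number of kinds of subtree. So for any fixed $\delta>0$, polynomially many trees of size at most $(1+\delta)n$ contain the generic instances of all those targets.

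### 3.1 EXAMPLE ILLUSTRATING THE PROOF

A *cell* is a node with a large block of leaves that all carry one variable. A *row* is a node whose children are cells with distinct labels, so a row can be written as a word. Consider two groups of three rows:

$$\{xyz,\ yzx,\ zxy\}\qquad\text{and}\qquad\{xzy,\ yxz,\ zyx\}.$$

Merging any two variables makes the groups equal. Suppose a query is to accommodate both groups with three distinct values. A row of the first group agrees with a row of the second in exactly one cell. A query row that serves both groups therefore needs five blocks instead of three.

Now let the target have many groups, each chosen by a coin toss. A query with stretch below $5/3$ must guess a constant fraction of the coins.

To approach 2 we use long rows in which nearly every cell holds $x$. The few cells holding $y$ or $z$ are placed so that a query row is unlikely to be useful unless nearly every cell has a second block.

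### 3.2 THE LOWER BOUND

For a large integer $m$, put
$$\varepsilon=m^{-1/4},\qquad s=\lfloor m^{1/3}\rfloor,\qquad M=32m^2 .$$

**Lemma 3** *For all large $m$ there are sets $Y_1,\dots,Y_M,Z_1,\dots,Z_M\subseteq[m]$ of size at most $s$, and a set $\Pi$ of $8m^2$ permutations of $[M]$, such that:*

*(a) $Y_i\cap Z_{\pi(i)}=\emptyset$ for all $i$ and all $\pi\in\Pi$;*

*(b) for each pair $(i,j)$, at most one $\pi\in\Pi$ has $\pi(i)=j$;*

*(c) any $U\subseteq[m]$ with $|U|\le(1-\varepsilon)m$ contains $Y_i$ for fewer than $m$ indices $i$, and contains $Z_j$ for fewer than $m$ indices $j$.*

**Proof:** Form each set from $s$ independent uniform points of $[m]$. A union bound over $U$ and over the $m$ indices shows that (c) fails with probability at most
$$2\cdot2^mM^m(1-\varepsilon)^{sm}\le 2\,(2Me^{-\varepsilon s})^m .$$
This tends to 0, because $\varepsilon s$ grows as $m^{1/12}$.

Given $Y_i$, the sets $Z_j$ meet it independently, each with probability at most $s^2/m=o(1)$. By the Chernoff bound, more than $M/4$ of them meet it with probability $e^{-\Omega(M)}$. The same holds with $Y$ and $Z$ exchanged. So we can fix sets that satisfy (c) and for which the bipartite graph of disjoint pairs $(Y_i,Z_j)$ has minimum degree at least $3M/4$.

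By Hall's theorem, a bipartite graph with $M$ vertices on each side and minimum degree at least $M/2$ has a perfect matching. We can therefore remove $M/4=8m^2$ perfect matchings in turn. These form $\Pi$. □

**Theorem 4** *For every $\lambda<2$, a learner with stretch $\lambda$ needs $2^{\Omega(n)}$ EQ, MQ, and SQ queries to learn into patterns of size at most $n$. This holds for targets with three variables and three levels below the root, and for randomized learners with unlimited computation that succeed with probability $1/2$.*

**Proof:** Fix $m$ so large that Lemma 3 applies, $2s\le\varepsilon m$, and $\lambda\le2-8\varepsilon$.

*The targets.* For $g=1,\dots,G$, choose $\pi_g\in\Pi$ independently and uniformly. For each $g$ and each $i\in[M]$, the root of the target $P$ has a row labeled $D_g$. We call the rows labeled $D_g$ *group $g$*. Each row has $m$ cells, labeled $C_1,\dots,C_m$, and each cell has $m$ leaves. In row $i$ of group $g$, the leaves of cell $p$ carry

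- $y$ if $p\in Y_i$,
- $z$ if $p\in Z_{\pi_g(i)}$,
- $x$ otherwise.

This is well defined by (a). Finally, tag $x$, $y$, and $z$. The size of $P$ is
$$n=7+GM(1+m+m^2)\le(1+\varepsilon)GMm^2 .$$

*The core.* Replace $y$ by $x$. Each group then consists of one row for each $Z_j$, so the resulting pattern $K_1$ does not depend on the $\pi_g$. Likewise, replacing $z$ by $x$ gives a fixed pattern $K_2$. Because of the tags, $K_1$ and $K_2$ form a core. By Lemma 2 all counterexamples have at most $n$ nodes, so all probes have at most $(2-8\varepsilon)n$ nodes.

*One probe.* Let $T\notin K$ have at most $(2-8\varepsilon)n$ nodes. In any embedding of $P$ in $T$, the values $\xi,\alpha,\beta$ of $x,y,z$ satisfy $\xi\notin\{\alpha,\beta\}$, since otherwise the same map embeds $K_1$ or $K_2$. Fix one such triple of labels of $T$. There are at most $8n^3$ choices.

For a child $v$ of the root of $T$, define two subsets of $[m]$:

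- $p\in X_v$ if some child of $v$ labeled $C_p$ has at least $m$ children labeled $\xi$;
- $p\in U_v$ if some child of $v$ labeled $C_p$ has at least $m$ children with labels in $\{\alpha,\beta\}$.

Since $\xi\notin\{\alpha,\beta\}$, the node $v$ has at least $m(|X_v|+|U_v|)$ grandchildren.

If $v$ is the image of a row, then $|X_v|\ge m-2s\ge(1-\varepsilon)m$. Among the nodes with $|X_v|\ge(1-\varepsilon)m$, call $v$ *wide* if $|U_v|>(1-\varepsilon)m$, and *narrow* otherwise. Let $w_g$ and $r_g$ count the wide and narrow nodes labeled $D_g$. Counting grandchildren gives
$$(1-\varepsilon)m^2\sum_g(2w_g+r_g)\le|T| .$$

Call group $g$ *poor* if $2w_g+r_g<2M$. The number of groups that are not poor is at most
$$\frac{(2-8\varepsilon)n}{2M(1-\varepsilon)m^2}\le\frac{(1-4\varepsilon)(1+\varepsilon)}{1-\varepsilon}\,G\le(1-2\varepsilon)G .$$
So at least $2\varepsilon G$ groups are poor. Which groups are poor depends only on $T$ and the triple.

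Call a narrow node $v$ labeled $D_g$ *lucky* if $Y_i\cup Z_{\pi_g(i)}\subseteq U_v$ for some $i$. By (c), fewer than $m^2$ pairs $(i,j)$ have $Y_i\cup Z_j\subseteq U_v$. By (b), $v$ is therefore lucky with probability at most $m^2/|\Pi|=1/8$.

The $M$ rows of group $g$ must go to distinct nodes, each of them wide or lucky. So there must be at least $M-w_g$ lucky nodes. For a poor group we have $M-w_g>r_g/2$, while the expected number of lucky nodes is at most $r_g/8$. By Markov's inequality, there are enough lucky nodes with probability at most $1/4$. This event depends only on $\pi_g$, so the events for different groups are independent. Summing over the triples,
$$\Pr[T\in L(P)]\le 8n^3\,4^{-2\varepsilon G}.\tag{2}$$

With $m$ fixed we have $G=\Theta(n)$, so (2) is $2^{-\Omega(n)}$. The theorem follows from (1). □

Inequality (2) holds for all large $m$ and all $G$. Taking $G=m$ gives $n=\Theta(m^5)$. So for a suitable constant $C$, even a learner whose queries may have $2n-Cn^{19/20}$ nodes needs $2^{\Omega(n^{3/20})}$ of them.

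## 4 BOTTOM-UP ALGORITHM WITH STRETCH TWO

### 4.1 ALGORITHM DESCRIPTION

Let the target $P$ have $n$ nodes. A positive instance is *tight* if it also has $n$ nodes. Every embedding of $P$ in a tight instance is a bijection that takes leaves to leaves.

A *class* of a tight instance is the set of all leaves with a given label. A *symbol* is a variable or constant that occurs at a leaf of $P$, and its *weight* is the number of leaves that carry it. An embedding sends all the leaves of a symbol into one class. A class is *mixed* if, under some embedding, it receives more than one symbol.

The algorithm in Figure 1 prunes a positive example until it is tight. It then splits classes, largest first, and finally tests which classes are variables.

```
function learn():
    E = prune(the counterexample to EQ(empty))
    for w = |E| down to 2                        % phase w
        while split(E, a) succeeds for some class a of size w
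            E = the result of that call
    for each class a of E
        if MQ(E with class a given a label not in E), mark a
    return E with each marked class replaced by its own variable

procedure prune(T):
    for each non-root node v, children before parents
        if v is now a leaf and MQ(T - v), delete v
    return T

procedure split(E, a):
    choose a label c not in E and a leaf v0 of class a
    D = E with a new sibling v', labeled c, for each v in class a
    for each ordered pair (u, v) of distinct leaves of class a
            with u = v0 or v = v0
        if MQ(D - u - v'), return prune(D - u - v')
    fail
```

Figure 1: Learning with Stretch Two

A split need not generalize the example. Let
$$P=R(A(xy)\,A(xyz)),\qquad E=R(A(aa)\,A(aab)).$$
Splitting $a$ can lead to the query $R(A(aacc)\,A(acb))$, which can be pruned to $R(A(acc)\,A(ac))$. The two subtrees have exchanged roles and the label $b$ is gone. With its leaf labels read as variables, the result does not match $E$, and it has no more classes than $E$ had. What has improved is the list of class sizes, from $4,1$ to $3,2$. The analysis follows these sizes.

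### 4.2 ANALYSIS OF ALGORITHM

**Lemma 5** *Given a positive instance,* prune *returns a tight instance.*

**Proof:** The result $T'$ is positive. If $|T'|>n$, some leaf $v$ of $T'$ lies outside the image of an embedding, so $T'-v$ is positive. When $v$ was visited, it was already a leaf and the current tree contained $T'$. It would therefore have been deleted. □

**Lemma 6** *Let $a$ be a class of size $w$ in a tight instance $E$. If $a$ is mixed, then* split$(E,a)$ *succeeds. Whenever it succeeds, the result has fewer than $w$ leaves labeled $a$, fewer than $w$ leaves labeled $c$, and no more leaves of any other label than $E$ has.*

**Proof:** Suppose some embedding sends two symbols into $a$. At most one of them is a constant, so one is a variable. Its leaves go to a nonempty proper subset $S$ of the class, and relabeling $S$ with $c$ gives a positive instance. One of the pairs tried has $u\in S$ and $v\notin S$. For that pair, $D-u-v'$ contains this instance, so the call succeeds.

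Now let $(u,v)$ be any successful pair. The tree $D-u-v'$ has the same internal nodes as $E$, and hence as many as $P$. Every embedding of $P$ must use all of them as images of internal nodes. So every leaf of the pruned tree is a leaf of $D-u-v'$. That tree has $w-1$ leaves labeled $a$, has $w-1$ leaves labeled $c$, and otherwise has the leaves of $E$. □

**Theorem 7** *An into pattern of size $n$ can be identified in polynomial time from one positive example of size $t$ and $O(t+n^2\log n)$ membership queries, each of size at most $\max(t,2n)$.*

**Proof:** We show that the following holds throughout phase $w$.

> $I(w)$: for every $j>w$, the number of classes of size $j$ equals the number of symbols of weight $j$.

It is trivial for $w=n$. Call classes of size greater than $w$, and symbols of weight greater than $w$, *large*. Any embedding sends large symbols into large classes. Under $I(w)$ the total sizes agree, so the large classes receive nothing else. Their numbers also agree, so each large class receives exactly one symbol.

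Consider a successful split in phase $w$. By Lemma 6, every large class of the result was large before and has not grown. The large symbols must still fit into these classes, so none of the old large classes has shrunk. Thus $I(w)$ is preserved, and the number of classes of size exactly $w$ decreases. The phase therefore has at most $n/w$ successful splits.

When the phase ends, no class of size $w$ is mixed, by Lemma 6. Fix an embedding. Each class of size $w$ receives a single symbol, of weight $w$. Each symbol of weight $w$ goes to such a class, because the large classes are occupied. This proves $I(w-1)$.

After phase 2, every class receives exactly one symbol under a fixed embedding. If that symbol is a variable, relabeling the class gives a positive instance. If it is a constant $a$, relabeling gives an $n$-node tree with no leaf labeled $a$, which $P$ cannot match. So the output is $P$, up to the names of variables.

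The first pruning uses fewer than $t$ queries. Trying all classes of size $w$ takes at most $(n/w)\cdot2w=2n$ queries, and pruning after a success takes at most $2n$. Phase $w$ thus uses at most $4n(n/w+1)$ queries, and the sum over $w$ is $O(n^2\log n)$. A query made by *split* has at most $n+w-2<2n$ nodes. □

**Corollary 8** *Apart from the queries that prune the first example, the number of queries needed to learn an into pattern with stretch $\lambda$ is $2^{\Theta(n)}$ for $1\le\lambda<2$, and $O(n^2\log n)$ for $\lambda\ge2$.*

**Proof:** Only the upper bound at stretch 1 remains. Let *split* try relabeling each nonempty proper subset of the class with $c$. Lemma 6 still holds, and the algorithm uses $2^{O(n)}$ queries. □

## 5 NEGATIVE RESULTS FOR FORESTS

### 5.1 FORESTS AS HYPOTHESES

A learner that may propose forests can defeat the adversary of Theorem 4 by proposing $\{K_1,K_2\}$. With a larger core we obtain a weaker bound that survives this change.

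**Theorem 9** *For every $\lambda<3/2$, a learner for single into patterns that has stretch $\lambda$ needs either $2^{\Omega(n^{1/4})}$ queries or a hypothesis with $2^{\Omega(n^{1/4})}$ trees.*

**Proof:** Use tagged variables $x_1,y_1,\dots,x_k,y_k$. For $g=1,\dots,k^3$, choose $i_g\in[k]$ independently and uniformly. Give the root a child labeled $D_g$ with $k$ leaves $x_{i_g}$ and $k$ leaves $y_{i_g}$. The size is $n=(2+o(1))k^4$.

Replace $(x_1,y_1)$ by $(x,y)$, and replace each other pair by either $(x,y)$ or $(y,x)$. The resulting $2^{k-1}$ patterns do not depend on the $i_g$. Because of the tags, they form a core.

Let $T\notin K$ have at most $\lambda n$ nodes. Fix values for the variables, in one of at most $(2n)^{2k}$ ways. We may assume that the multisets of values $\{x_i,y_i\}$ are not all equal, since otherwise an embedding with these values would put $T$ in $K$.

A multiset that contains two different two-element multisets has at least three elements. So if the root's children labeled $D_g$ have fewer than $3k$ children in total, at least one choice of $i_g$ cannot be accommodated. This is the case for at least $k^3-\lambda n/(3k)=\Omega(k^3)$ indices $g$. Hence, for large $k$, the target contains $T$ with probability at most
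$$(2n)^{2k}(1-1/k)^{\Omega(k^3)}\le2^{-k}.$$
Now apply Lemma 2 and (1). □

### 5.2 FORESTS AS TARGETS

So far the limit on extra children has been imposed on the learner. A second tree in the target can have the same effect, by accepting every query that has extra children where the learner needs them.

**Theorem 10** *Unions of two into patterns are not learnable in polynomial time from EQ, MQ, and SQ, even with arbitrary forests as hypotheses. On targets of size $n$, the queries must have total size $2^{\Omega(n^{1/4})}$.*

**Proof:** Put $s=20k$, $c=s^2$, and $b=ks$. Choose independent uniform permutations $\pi_1,\dots,\pi_k$ of $\{0,\dots,s-1\}$.

Let $\Lambda$ be a node labeled $B$ with $b$ children labeled $A$, one for each pair $(i,j)$ with $i\in[k]$ and $0\le j<s$. Child $(i,j)$ has $c$ leaves:
$$sj\ \text{ copies of } y_i,\qquad \pi_i(j)\ \text{ copies of } z_i,\qquad c-sj-\pi_i(j)\ \text{ copies of } x_i .$$
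These are $k$ copies of the matrices in Section 3 of ACT.

Write $\_^{\,r}$ for $r$ leaves whose variables occur nowhere else. Define
$$V_1=B(\_^{\,b+1}),\qquad V_2=B(A(\_^{\,c+1})),\qquad W=B(A(\_^{\,c+1})\ \_^{\,b}).$$
The target consists of $V=R(V_1\,V_2)$ and the pattern $P$ obtained from $R(\Lambda\,W)$ by tagging all $x_i,y_i,z_i$. Its size is $n=\Theta(k^4)$.

*The core.* In $P$, for each $i$, replace either $y_i$ or $z_i$ by $x_i$. This gives $2^k$ patterns that do not depend on the permutations. Because of the tags, none of them matches $V^*$ or the generic instance of another. Also $V$ matches none of their generic instances, since neither $V_1$ nor $V_2$ fits into the copy of $\Lambda$. So these patterns together with $V$ form a core.

*One probe.* Suppose $T\notin K$ and $P$ embeds in $T$. Both $V_1$ and $V_2$ match the subtree at the image of $W$. Neither can match the subtree at the image $v$ of $\Lambda$, for then $V$ would match $T$. Hence $v$ has exactly $b$ children, and each has exactly $c$ children. On these two levels the embedding is onto.

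Fix such a child $v$ of the root. Fix values for all $x_i,y_i,z_i$ among its grandchildren, in one of at most $(bc)^{3k}$ ways. Since $T\notin K$, we may assume that for some $i$ the value of $x_i$ differs from those of both $y_i$ and $z_i$. Condition on all permutations other than $\pi_i$.

For each child of $v$, count its children that have the value of $x_i$. If there is an embedding, these $b$ counts consist of the counts for the pairs $(i',j)$ with $i'\neq i$, which are now fixed, together with the numbers $c-sj-\pi_i(j)$ for $0\le j<s$. The latter numbers determine $\pi_i$. So at most one $\pi_i$ admits an embedding.

We have $bc\le(10k)^4$ and $s!\ge(s/e)^s\ge(7k)^{20k}$. If the root of $T$ has $d$ children, it follows that
$$\Pr[T\text{ is in the target}]\le d\,\frac{(bc)^{3k}}{s!}\le d\,2^{-k}.\tag{3}$$

A learner whose queries have total size $\ell<2^k$ uses only hypotheses with fewer than $2^k$ trees. By Lemma 2, (1), and (3), it finishes with probability at most $\ell\,2^{-k}$. □

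The argument for forests in ACT assumes that each counterexample is generalized to a target tree that covers it. On the target above, duplicating a leaf of $\Lambda$ produces a tree that $V$ already matches. Subset queries then succeed because of $V$, whether or not the variables of $P$ have been separated correctly.

Parts of Section 4 of ACT suggest a stricter semantics, in which occurrences of a variable must go to *identical subtrees*. Theorem 10 holds under that reading too. Inequality (3) has the same proof, with subtrees as values. The adversary's treatment of MQ and EQ still works, because a strict match is also a match in our sense and every pattern strictly matches its generic instance. For SQ$(Q)$, answer yes if $L(Q)\subseteq K$. Otherwise take an instance in $L(Q)\setminus K$ and delete the subtrees of the root that an embedding of $Q$ does not use. The result is still in $L(Q)\setminus K$, and it is a probe with $d\le|Q|$.

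## 6 DISCUSSION/SUMMARY

Figure 2 lists the least stretch that permits polynomial-time learning under into matching.

| Target | Hypotheses | Least sufficient stretch | Justification |
|---|---|---|---|
| one tree | one tree | exactly 2 | Theorems 4 and 7 |
| one tree | forests | between 3/2 and 2 | Theorems 9 and 7 |
| two trees | forests | none suffices | Theorem 10 |

Figure 2: Query Size and Learnability

Into matching makes a single tree learnable because a query can offer two values for every leaf at once. Our results show that no cheaper use of extra children replaces this one. The hardness found for onto matching persists until the queries may double, and it returns as soon as the target has a second tree.

**Future Work:** We have not determined the threshold for one tree with forest hypotheses. Our lower bound of 2 uses three levels, and the threshold for two-level patterns is also open.

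## References

[Amoth, Cull, & Tadepalli, 1999] Amoth, T. R.; Cull, P.; and Tadepalli, P. 1999. Exact learning of unordered tree patterns from queries. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory*, 323–332.

[Amoth, Cull, & Tadepalli, 2001] Amoth, T. R.; Cull, P.; and Tadepalli, P. 2001. On exact learning of unordered tree patterns. *Machine Learning* 44(3):211–243.

[Angluin, 1988] Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2(4):319–342.

[Awasthi, Feldman, & Kanade, 2013] Awasthi, P.; Feldman, V.; and Kanade, V. 2013. Learning using local membership queries. In *Proceedings of the 26th Annual Conference on Learning Theory*, PMLR 30:398–431.

[Bary-Weisberg, Daniely, & Shalev-Shwartz, 2016] Bary-Weisberg, G.; Daniely, A.; and Shalev-Shwartz, S. 2016. Distribution free learning with local queries. arXiv:1603.03714.

[Hellerstein et al., 1996] Hellerstein, L.; Pillaipakkamnatt, K.; Raghavan, V.; and Wilkins, D. 1996. How many queries are needed to learn? *Journal of the ACM* 43(5):840–862.
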